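# The split rank of Euclidean inequalities for the integer single node flow set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of mixed integer rounding are needed to reach the convex hull of the integer single node flow set with two capacities. For two arcs and any pair of integer capacities, the largest split rank over all right-hand sides is $\kappa+O(\log\log(\kappa+4))$, where $\kappa$ counts the steps of an accelerated Euclidean algorithm. For capacities at most $A$, its maximum is $\log_\varphi\log A+O(1)$, where $\varphi$ is the golden ratio, and for almost all pairs it is $(1+o(1))\log_2\log A$.

For $n$ arcs we determine the largest rank up to a constant factor. Its order is $\kappa+\log\min\{n,\ell\}$, up to an additive constant, where $\ell$ is the length of the ordinary Euclidean algorithm.

*Keywords:* Mixed integer programming; Single node flow set; Split rank; Mixed integer rounding; Euclidean algorithm

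## 1. Introduction

Many cutting planes for fixed charge network problems come from the relaxation that keeps a single node, beginning with the flow cover inequalities of Padberg, Van Roy, and Wolsey (1985). When capacity is installed in modules of two sizes, this relaxation is

$$\mathcal X=\Big\{(y,x)\in\mathbb Z_+^{N}\times\mathbb R^{N}:\ \sum_{t\in N}x_t\le D,\quad 0\le x_t\le a_ky_t,\ t\in N_k,\ k=1,2\Big\}.$$

Here $N_1,N_2$ are nonempty and partition $N$, $n=|N|$, and $a_1,a_2,D$ are positive integers with $D>\max\{a_1,a_2\}$. We write $\mathcal Z$ for the set with two arcs. Agra and Constantino (2006) described $conv(\mathcal Z)$ by inequalities computed with a variant of the Euclidean algorithm. Agra and Constantino (2016) lifted these *Euclidean inequalities* to a description of $conv(\mathcal X)$.

For one arc, a single mixed integer rounding (MIR) inequality gives the convex hull. We ask how many rounds of MIR it takes to reproduce the Euclidean inequalities and their liftings. The MIR closure equals the split closure (Nemhauser & Wolsey, 1990), so this number is the split rank.

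For pure integer sets the split rank is at most two in the plane (see Conforti et al., 2015), and it is polynomial in the input length in general (Bhardwaj & Narayanan, 2026). With two integer variables and one continuous variable it can be infinite (Cook, Kannan, & Schrijver, 1990). Dey and Louveaux (2011) and Basu, Cornuéjols, and Margot (2012) characterized intersection cuts of finite rank. For mixing inequalities, Dey (2011) gave a logarithmic lower bound and Dash and Günlük (2009) a linear upper bound.

The closest work is by Fukasawa, Poirrier, and Xavier (2018), who study a related knapsack set with two integer and two continuous variables. They bound its split rank from above in terms of the number of vertices of two planar integer hulls. That number can be proportional to the length of the Euclidean algorithm.

We show that the rank is governed by a different quantity, which is usually exponentially smaller. Let $r_0\ge r_1$ be the two capacities, and write

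$$r_{j-1}=c_jr_j+r_{j+1},\qquad 0\le r_{j+1}<r_j\quad(1\le j\le \ell),\qquad r_{\ell+1}=0 .$$

For $1\le i<j\le k\le\ell$, call $i\to j$ a *$k$-move* if

$$r_i\,r_k\le r_{j-1}\,r_j .$$

The step $i\to i+1$ always qualifies. Let $\kappa_k$ be the least number of $k$-moves leading from $1$ to $k$, and put $\kappa=\max_k\kappa_k$. When the quotients $c_j$ are small, one move removes about half of the digits of $r_i/r_k$, much as in fast gcd algorithms (Schönhage, 1971).

Let $R(\mathcal Z)$ and $R(\mathcal X)$ be the largest split ranks over all $D$, with the other data fixed. Logarithms are binary unless a base is shown, $\varphi=(1+\sqrt5)/2$, and all implied constants are absolute. We prove the following.

* For every pair of capacities, $R(\mathcal Z)=\kappa+O(\log\log(\kappa+4))$ (Theorem 3.7).
* Over $a_1,a_2\le A$, the maximum of $R(\mathcal Z)$ is $\log_\varphi\log A+O(1)$. This is an analogue of Lamé's theorem with one more logarithm. For almost all pairs, $R(\mathcal Z)=(1+o(1))\log\log A$ (Theorem 3.8).
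* For every pair of capacities and all $N_1,N_2$, we have $1+R(\mathcal X)=\Theta(1+\kappa+\log\min\{n,\ell\})$. In particular, $O(\log\log(4r_1))$ rounds give all lifted Euclidean inequalities, whatever $n$ and $D$ are (Theorem 4.5).

Section 2 collects facts on closures and remainders. Section 3 treats two arcs, and Section 4 any number of arcs.

## 2. Split closures and the Euclidean algorithm

Let $Q$ be a rational polyhedron with integer variables $y$. A *split hull* of $Q$ is the convex hull of the points of $Q$ satisfying $\theta\cdot y\le\theta_0$ or $\theta\cdot y\ge\theta_0+1$, with $(\theta,\theta_0)$ integer. The split closure is the intersection of all split hulls, and $Q^{(h)}$ is its $h$-th iterate.

Let $P$ be the linear relaxation of the flow set under discussion. The *rank* of an inequality is the least $h$ for which it holds on $P^{(h)}$. The rank of the set is the least $h$ for which $P^{(h)}$ is its convex hull. We use two standard facts.

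* **(S1)** Suppose a linear map sends $Q$ into $Q'$, and the integer variables of the image are integer combinations of those of $Q$. Then it sends $Q^{(h)}$ into $Q'^{(h)}$, because splits pull back to splits.
* **(S2)** The split closure of a rational polyhedron is the intersection of finitely many split hulls, and is a rational polyhedron (Cook et al., 1990; Averkov, 2012).

Let $a=(a_1,a_2)$ and $\mathcal C=\{d\in\mathbb R^2:d_1\le0\le d_2\}$. Let $u^0,u^1$ be the vectors $(-1,0)$ and $(0,1)$, ordered so that $|a\cdot u^j|=r_j$, and put $u^{j+1}=u^{j-1}+c_ju^j$. These vectors lie in $\mathcal C$, consecutive ones form a basis of $\mathbb Z^2$, and $a\cdot u^j=\pm r_j$ with alternating signs. Note also that $r_{j-2}\ge2r_j$.

For an integer vector $b\in\mathcal C$ with $a\cdot b\ne0$, define the integer linear form

$$g_b(d)=\operatorname{sgn}(a\cdot b)\,(b_1d_2-b_2d_1).$$

Its value at $(-a_2,a_1)$ is $|a\cdot b|$. Evaluating at this point and at $b$ gives

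$$|a\cdot b|\,g_{b'}(d)-|a\cdot b'|\,g_b(d)=\pm\det(b,b')\,(a\cdot d).\tag{2.1}$$

A *Euclidean pair* is a basis $u,v\in\mathcal C$ of $\mathbb Z^2$ with $a\cdot u>0>a\cdot v$. The cone of such a pair contains $(-a_2,a_1)$, so $g_u(v)=g_v(u)=1$ and

$$d=g_v(d)\,u+g_u(d)\,v\qquad\text{for all } d.\tag{2.2}$$

The first lemma is classical.

**Lemma 2.1.**

(a) *For $0\le i<j\le\ell$, we have $1\le|\det(u^i,u^j)|\le r_i/r_{j-1}$.*

(b) *Every Euclidean pair is $\{u^k,\,u^{k-1}+iu^k\}$ for some $1\le k\le\ell$ and $0\le i<c_k$.*

(c) *If $1\le j\le\ell+1$, $d\in\mathbb Z^2\setminus\{0\}$ and $|a\cdot d|<r_{j-1}$, then $|d_1|\ge|u^j_1|$ and $|d_2|\ge|u_2^j|$.*

**Proof.** (a) Running the recursions backwards gives $u^i=\pm(Mu^{j-1}-M'u^j)$ and $r_i=Mr_{j-1}+M'r_j$, with $M\ge1$ and $M'\ge0$.

(b) In a pair other than $\{u^0,u^1\}$, one member dominates the other coordinatewise in absolute value. Subtracting gives a smaller Euclidean pair. Hence every pair arises from $\{u^0,u^1\}$ by repeatedly replacing one member by the sum. The sign of $a\cdot(u+v)$ decides which member is replaced, and this process produces the listed pairs.

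(c) Write $d=\alpha u^{j-1}+\beta u^j$. The hypothesis forces $\beta\neq0$ and $\alpha\beta\ge0$. ∎

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Lemma 2.2.** *Let $1=i_0<\dots<i_T=k$ be obtained by always making the longest $k$-move. Then $T=\kappa_k$, and*

$$r_{i_m}r_{i_m+1}<r_{i_{m-1}}r_k\quad(1\le m<T),\qquad \log(r_{i_{T-p}}/r_k)\ge F_{p-1}\quad(2\le p\le T).$$

**Proof.** A $k$-move remains one when it is shortened at either end, so the greedy path is shortest. The first inequality says that $i_{m-1}\to i_m+1$ is not a $k$-move. For $z_m=\log(r_{i_m}/r_k)$ it gives $z_{m-1}>z_m+z_{m+1}$. Since $z_m\ge1$ for $m\le T-2$, the second inequality follows. ∎

Give an arbitrary step $i\to j$, with $i<j$, the *cost* $r_i/(r_{j-1}r_j)$. A $k$-move costs at most $1/r_k$, and the step $j-1\to j$ costs $1/r_j$.

**Lemma 2.3.** *Let $1\le i\le m\le \ell$.*

(a) *Some path from $i$ to $m$ has total cost at most $4/r_m$ and at most $\log_\varphi\log(2r_i/r_m)+13$ steps.*

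(b) *Some path from $1$ to $m$ has total cost at most $6/r_m$ and at most $\kappa+O(\log\log(\kappa+4))$ steps.*

**Proof.** (a) We build the path backwards from $j_0=m$. While $j_t>i$, let $j_{t+1}\ge i$ be the least index for which $j_{t+1}\to j_t$ costs at most $2^{-\lfloor t/2\rfloor}/r_m$. The index $j_t-1$ qualifies, because $j_t\le m-t$. The process ends with $j_T=i$, and the total cost is at most $4/r_m$.

For $t<T$ put $z_t=\log(r_{j_t-1}/r_m)-t/2-1$. For $1\le t\le T-2$, minimality gives

$$r_{j_{t+1}-1}>2^{-t/2}\,r_{j_t-1}\,r_{j_t}/r_m .$$

As $r_{j_t}\ge r_{j_{t-1}-1}$, this yields $z_{t+1}>z_t+z_{t-1}$. Also $r_{j_t-1}/r_m\ge F_{t+2}\ge\varphi^t$, so $z_t\ge1$ for $t\ge11$. If $T\ge13$, it follows that $\varphi^{T-13}\le z_{T-1}\le\log(r_i/r_m)$.

(b) If $r_1<(\kappa+2)r_m$, use (a). Otherwise let $k<m$ be the last index with $r_k\ge(\kappa+2)r_m$. Go from $1$ to $k$ by at most $\kappa$ $k$-moves, at total cost at most $1/r_m$. Then step to $k+1$, at cost at most $1/r_m$, and finish by (a). ∎

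## 3. The rank of the Euclidean inequalities for the set with two arcs

We use the slacks $s_0=D-x_1-x_2$ and $s_t=a_ty_t-x_t$, and the function

$$w(y)=a\cdot y-D=s_1+s_2-s_0 .$$

We write $w(y)^+=\max\{w(y),0\}$.

### 3.1. Upper bounds

We first attach to each facet an integer point $O$, which serves as the origin for the Euclidean algorithm. Put $d=y-O$, and abbreviate $g_b(d)$ to $g_b$.

**Proposition 3.1.** *Consider a facet of $conv(\mathcal Z)$ of rank greater than one. After possibly exchanging the arcs, there are $O\in\mathbb Z^2$, a Euclidean pair $u,v$, and numbers*

$$0<\omega^+\le|a\cdot v|,\qquad 0<\omega^-\le a\cdot u,\qquad \omega^+-\omega^-=w(O),$$

*for which one of the following holds.*

(i) *$O_2<0$. In this case put $\sigma=s_1+s_2$ and $\eta=1$.*

(ii) *$O_2=0$ and $0<w(O)<\omega^+\le a_1$. In this case put $\sigma=s_2$ and $\eta=1-s_1/w(O)$.*

*Moreover, the facet is implied on $P$ by $I(u)$ or by $I(v)$, where*

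$$I(b):\qquad \sigma\ge\omega^+(\eta-g_b)\ \text{ if } a\cdot b>0,\qquad s_0\ge\omega^-(\eta-g_b)\ \text{ if } a\cdot b<0 .$$

**Proof.** Write the facet as $\sum_t(\pi_tx_t-\mu_ty_t)\le\pi_0$. Validity gives $\mu_t\ge0$. If $\pi_t\le0$, delete the term of arc $t$. If $\pi_t>0=\mu_t$, add $\pi_ts_0$ to the left side; this keeps validity because arc $t$ can absorb the unused flow. Either operation gives a stronger valid inequality on one arc, which has rank at most one.

So all $\pi_t,\mu_t$ are positive, and we may assume $\pi_1\ge\pi_2=1$. The facet then reads

$$\pi_1s_1+s_2\ge L(y)$$

with $L$ affine. Let $G=\mathbb Z^2_+$ if $\pi_1=1$, and $G=\{y\in\mathbb Z_+^2:a_1y_1\le D\}$ otherwise. For fixed $y\in G$, the minimum of the left side is $w(y)^+$. Hence $L\le w^+$ on $G$. Call $y\in G$ *tight* if equality holds.

There are three affinely independent tight points. If $\pi_1=1$, this is because the facet has dimension three and its fibres over $y$ have dimension at most one. If $\pi_1>1$, a point of $\mathcal Z$ on the facet with $y\notin G$ must have $x=(D,0)$ and $y=(\lfloor D/a_1\rfloor+1,0)$. All other points of $\mathcal Z$ on the facet satisfy $s_1=0$ and $s_2=L(y)$, and three of them are affinely independent.

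The function $L-w^+$ is concave, so every integer point in a triangle of tight points is tight. We may therefore choose a unimodular tight triangle $Y^-,Y^0,Y^+$, listed by nondecreasing $w$. We have $w(Y^-)<0<w(Y^+)$, since otherwise $L=0$ or $L=w$ and the rank is zero.

Suppose two vertices had the same value of $w$. Then $L-w^+$ would be a concave function of one integer linear form, vanishing at two consecutive integers, and the facet would be a split cut. So the three values are distinct. Put

$$u=Y^0-Y^-,\qquad v=Y^0-Y^+,\qquad O=Y^++Y^--Y^0 .$$

Then $a\cdot u>0>a\cdot v$, and the vertices are $Y^+=O+u$, $Y^-=O+v$ and $Y^0=O+u+v$. Define

$$\omega^+=L(O)=\min\{w(Y^+),|a\cdot v|\},\qquad \omega^-=L(O)-w(O)=\min\{-w(Y^-),a\cdot u\}.$$

Both numbers are positive, so $L(O)>w(O)^+$ and $O\notin G$.

Suppose $O$ has a negative coordinate. Replace $\pi_1$ by $1$, which can only strengthen the inequality to be derived, and number the arcs so that $O_2<0$. Then $u_2,v_2\ge1$ and $v_1<0$. Unimodularity gives $u_1\le0$. This is case (i).

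Otherwise $O\ge0$, $\pi_1>1$ and $a_1O_1>D$. Then $u_1,v_1\le-1$ and $u_2\ge1$, and unimodularity gives $v_2\ge0$. By (2.2), $(-a_2,a_1)=|a\cdot v|\,u+(a\cdot u)\,v$. Hence

$$0<w(O)<\omega^+\le|a\cdot v|\le\min\{a_1,a_2\},$$

which forces $O_2=0$. This is case (ii). Validity at $y=O$, $x=(D,0)$ gives $\pi_1\ge\omega^+/w(O)$.

Finally, $L=\omega^+(1-g_u)$ if $w(Y^0)\le0$, and $L-w=\omega^-(1-g_v)$ otherwise. Accordingly, $I(u)$ or $I(v)$ reads $s_1+s_2\ge L$ in case (i), and $(\omega^+/w(O))s_1+s_2\ge L$ in case (ii). ∎

Fix such a facet. In both cases the points of $P$ satisfy

$$\sigma,s_0,d_2\ge0,\qquad \eta\le1,\qquad (\sigma-\omega^+\eta)-(s_0-\omega^-\eta)=a\cdot d .\tag{3.1}$$

Take $k$ from Lemma 2.1(b) and put $E=r_{k-1}$, so that $\omega^\pm\le E$ and $|w(O)|\le E$. Call $\{u,v\}$ and the pairs $\{u^{j-1},u^j\}$ with $j\le k$ *admissible*. In each admissible pair, one member has $a\cdot b\ge\omega^-$ and the other has $a\cdot b\le-\omega^+$.

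We also need the auxiliary inequalities

$$J(b,K):\qquad g_b+K(\sigma+s_0)\ge\eta\qquad(K\ge0).$$

Both $I(b)$ and $J(b,K)$ hold on $P$ where $g_b\ge1$. To derive either by one split, it is therefore enough to check it where $g_b\le0$.

The next result advances by one Euclidean step per round, in the spirit of Fukasawa et al. (2018).

**Proposition 3.2.** *Let $\{b,b'\}$ be admissible, with $b'\ne(-1,0)$. Then $I(b')$ follows in one round from $I(b)$. If $|a\cdot b|,|a\cdot b'|\ge2E$ and $K\le1/(2E)$, it also follows in one round from $J(b,K)$.*

**Proof.** Let $g_{b'}\le0$. By (2.2), $0\le d_2=g_b\,b'_2+g_{b'}\,b_2$. Since $b'_2>0$, we get $g_b\ge0$. By the symmetry of (3.1) we may assume $a\cdot b'>0$. Then

$$(\sigma-\omega^+\eta)-(s_0-\omega^-\eta)=|a\cdot b'|\,g_b-|a\cdot b|\,g_{b'} .\tag{3.2}$$

The right side is at least $\omega^-g_b-\omega^+g_{b'}$. Adding $I(b)$, which says $s_0-\omega^-\eta\ge-\omega^-g_b$, gives $I(b')$.

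Under the second hypothesis, $J(b,K)$ implies $\sigma+s_0\ge(\omega^++\omega^-)(\eta-g_b)$, and so

$$(\sigma-\omega^+\eta)+(s_0-\omega^-\eta)\ge-2Eg_b.$$

Adding (3.2) gives $2(\sigma-\omega^+\eta)\ge-2Eg_{b'}\ge-2\omega^+g_{b'}$. ∎

**Proposition 3.3.** *One of $J(u^0,0)$ and $J(u^1,0)$ has rank at most one. Both $I(u^0)$ and $I(u^1)$ have rank at most two.*

**Proof.** We have $g_{(-1,0)}=d_2$ and $g_{(0,1)}=-d_1$. In case (i), $d_2\ge1$ on $P$. This gives $J((-1,0),0)$ and $I((-1,0))$, and Proposition 3.2 gives $I((0,1))$.

In case (ii), $d_1\ge0$ implies $s_1\ge a_1y_1-D\ge w(O)(1+d_1)$. So $J((0,1),0)$, which says $-d_1\ge\eta$, has rank at most one. It implies $I((0,1))$.

It remains to check $I((-1,0))$ on $P^{(1)}$ where $d_2=y_2=0$. There $\sigma=0$, so

$$s_0-\omega^-\eta=-a_1d_1-\omega^+\eta\ge(a_1-\omega^+)\eta.$$

This proves $s_0\ge\omega^-\eta$ when $\eta\ge0$, and the case $\eta<0$ is trivial. ∎

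The acceleration comes from the following result. One round can skip many Euclidean steps, at the price of a slightly larger $K$.

**Proposition 3.4.** *Let $0\le i<j\le k-2$ and $\varepsilon=Er_i/(r_{j-1}r_j)<1$. Then $J(u^j,K')$ follows in one round from $J(u^i,K)$, where*

$$1+EK'=\frac{1+EK}{1-\varepsilon}.$$

**Proof.** Let $M=|\det(u^i,u^j)|$. By Lemma 2.1(a), $ME\le\varepsilon r_j$. By (2.1) and (3.1),

$$r_i\,g_{u^j}=r_j\,g_{u^i}\pm M\big(\sigma-s_0-w(O)\eta\big).$$

Together with $J(u^i,K)$, this gives

$$r_i\,g_{u^j}+(r_jK+M)(\sigma+s_0)\ge f\eta,\qquad f=r_j\mp Mw(O).$$

Since $E\le r_{j+1}$, we have

$$0<(1-\varepsilon)r_j\le f\le M(r_j+r_{j+1})\le Mr_{j-1}\le r_i .$$

Where $g_{u^j}\le0$, we may therefore replace $r_i$ by $f$ and divide by $f$. The coefficient of $\sigma+s_0$ is then at most $(K+\varepsilon/E)/(1-\varepsilon)=K'$. ∎

**Proposition 3.5.** *For every $D$, the rank of $\mathcal Z$ is at most each of*

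$$\ell+2,\qquad \kappa+O(\log\log(\kappa+4)),\qquad \log_\varphi\log(2r_1)+O(1).$$

**Proof.** By Propositions 3.2 and 3.3, the facet has rank at most $k+2$. This proves the first bound and lets us assume $k\ge12$. Put $m=k-11$, so that $r_m\ge32E$ and $r_{m+1}\ge2E$.

Take either path from $1$ to $m$ given by Lemma 2.3, and let $h$ be its number of steps. Prefix the step $0\to1$ if Proposition 3.3 starts at $u^0$. The total cost is at most $7/r_m$, so the numbers $\varepsilon$ along the path sum to at most $7/32$.

Proposition 3.4 now gives $J(u^m,K)$ with rank at most $h+2$ and $1+EK\le32/25$. In particular $K\le1/(2E)$. Proposition 3.2 gives $I(u^{m+1})$ in one more round, and $I(u)$ and $I(v)$ in at most eleven further rounds. ∎

### 3.2. Lower bounds

Now assume $a_1\ge a_2$, so that $a\cdot u^j=(-1)^{j+1}r_j$. Write $q_j=u^j_2$. From $r_jq_{j+1}+r_{j+1}q_j=a_1$ and $q_j\le q_{j+1}$ we get

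$$\frac{a_1}{2r_j}\le q_{j+1}\le\frac{a_1}{r_j}\qquad(0\le j\le\ell).\tag{3.3}$$

**Proposition 3.6.** *Let $1\le i_0<\dots<i_{h+1}\le\ell$ satisfy*

$$r_{i_{m-1}}\ge8r_{i_m}\quad(1\le m\le h+1),\qquad \sum_{m=1}^h\frac{r_{i_m}r_{i_m+1}}{r_{i_{m-1}}}<\frac{r_{i_{h+1}}}{16}.$$

*Then for $D=a_1a_2+2a_1-a_2$ the rank of $\mathcal Z$ exceeds $h$.*

**Proof.** Let $O=(a_2+2,-1)$ and $d=y-O$, so that $w=a\cdot d$. Let $\Delta$ be the triangle with vertices

$$V^+=O+(0,1),\qquad V^-=O+(-2,1),\qquad V^0=O+(-a_2,a_1).$$

We have $w(V^+)=a_2$, $w(V^-)\le-a_2$ and $w(V^0)=0$. Let $Q\subseteq P$ be defined by $y\in\Delta$, $s_2=0$ and $w(y)^+\le s_1\le a_1$, and denote its points by $(y,s_1)$. It contains the feasible points $(V^+,a_2)$, $(V^-,0)$ and $(V^0,0)$, and also $(V,a_1)$ for each vertex $V$.

For $1\le\tau\le a_1$, let $y(\tau)\in\Delta$ be the point with $w=0$ and $d_2=\tau$. For $0\le m\le h$ put

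$$\tau_m=2q_{i_m+1},\qquad \delta_m=4\sum_{p=1}^m\frac{r_{i_p}r_{i_p+1}}{r_{i_{p-1}}}.$$

By (3.3) and the hypotheses, $2\tau_{m-1}\le\tau_m\le a_1$ and $\delta_m\le a_1$. We claim that

$$z_m:=(y(\tau_m),\delta_m)\in Q^{(m)}.$$

This is clear for $m=0$. Let $m\ge1$, and let $H$ be a split hull of $Q^{(m-1)}$ with normal $\theta$. It suffices to find a point of $H$ with $w=0$, $d_2\le\tau_m$ and $s_1\le\delta_m$. Indeed, $z_m$ is a convex combination of such a point, $(V^0,0)$ and $(y(\tau_m),a_1)$, and the last two lie in $H$.

Write $\theta\cdot d=\gamma d_2+\chi w$, choosing the sign of $\theta$ so that $\gamma\ge0$. Every point of $Q^{(m-1)}$ at which $\theta\cdot d$ is an integer lies in $H$. If $\gamma=0$, take $z_{m-1}$. If $\gamma\tau_m\ge1$, the interval $[\gamma\tau_{m-1},\gamma\tau_m]$ contains an integer, so the segment from $z_{m-1}$ to $(V^0,0)$ contains a suitable point.

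In the remaining case put $j=i_m$, so that $0<\gamma q_{j+1}<1/2$. The number $\theta\cdot u^{j+1}=\gamma q_{j+1}\pm\chi r_{j+1}$ is an integer. Hence

$$|\chi|\,r_{j+1}\ge\gamma\, q_{j+1}.$$

In particular $|\chi|a_2\ge\gamma$, so $\theta\cdot d\le0$ at one of $(V^+,a_2)$ and $(V^-,0)$. Move from $z_{m-1}$ towards that point until $\theta\cdot d=0$. We reach a point of $H$ with $d_2\le\tau_{m-1}$ and, by (3.3),

$$|w|=\frac{\gamma d_2}{|\chi|}\le\frac{\tau_{m-1}r_{j+1}}{q_{j+1}}\le\delta_m-\delta_{m-1}.$$

Then move towards the other of the two points until $w=0$. Moving towards $(V^-,0)$ does not increase $s_1$, moving towards $(V^+,a_2)$ does not increase $s_1-w$, and neither move increases $d_2$. So $s_1$ has grown by at most $\delta_m-\delta_{m-1}$, which proves the claim.

Finally, let $j=i_{h+1}$. By Lemma 2.1(c), a point of $\mathcal Z$ with $|w|<r_j$ has $d_2\ge q_{j+1}$. Since $s_0+s_1+s_2\ge|w|$, the inequality

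$$\frac{s_0+s_1+s_2}{r_j}+\frac{d_2}{q_{j+1}}\ge1$$

is valid for $\mathcal Z$. At $z_h$ the first term is $2\delta_h/r_j<1/2$, and the second is at most $4r_j/r_{i_h}\le1/2$. Thus $z_h\in P^{(h)}\setminus conv(\mathcal Z)$. ∎

### 3.3. The rank as a function of the capacities

**Theorem 3.7.** *For every pair of capacities, $R(\mathcal Z)=\kappa+O(\log\log(\kappa+4))$.*

**Proof.** Proposition 3.5 gives the upper bound. For the lower bound, take the path of Lemma 2.2 for a $k$ with $\kappa_k=\kappa$. Let $p\ge6$ be least with $F_{p-1}\ge\log(16(\kappa+1))$. Then $p=O(\log\log(\kappa+4))$, so we may assume $\kappa>p$. Put $h+1=\kappa-p$.

Each term of the sum in Proposition 3.6 is less than $r_k$, while $r_{i_{h+1}}\ge16(\kappa+1)r_k$. For $1\le m\le h+1$, Lemma 2.2 also gives

$$r_{i_{m-1}}/r_{i_m}>r_{i_{m+1}}/r_k\ge2^{F_{p-2}}\ge8.$$

Hence Proposition 3.6 applies, and $R(\mathcal Z)\ge\kappa-p$. ∎

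**Theorem 3.8.** *Let $A\to\infty$.*

(a) *The maximum of $R(\mathcal Z)$ over $a_1,a_2\le A$ is $\log_\varphi\log A+O(1)$.*

(b) *For all but $o(A^2)$ of these pairs, $R(\mathcal Z)=\log\log A+O(\log\log\log A)$.*

**Proof.** (a) The upper bound is in Proposition 3.5. For the lower bound, define

$$\rho_0=1,\qquad\rho_1=8,\qquad \rho_{m+1}=(2^{m+4}\rho_{m-1})\,\rho_m+\rho_{m-1}.$$

The capacities $a_1=\rho_\ell$ and $a_2=\rho_{\ell-1}$ have remainders $r_j=\rho_{\ell-j}$. Since $\sum_{m\ge1}\rho_m\rho_{m-1}/\rho_{m+1}<1/16$, Proposition 3.6 applies to the indices $1,\dots,\ell$ and gives rank at least $\ell-1$. Moreover, $\log\rho_{m+1}\le\log\rho_m+\log\rho_{m-1}+m+5$, so $\log\rho_\ell=O(\varphi^\ell)$.

(b) Suppose first that all quotients are at most $B$, where $B\ge4$. Put $\beta=\log(B+1)$ and $z_j=\log(r_j/r_k)$, so that $z_{j-1}-z_j\le\beta$.

Every $k$-move $i\to j$ satisfies $z_j+\beta\ge(z_i+\beta)/2$. Taking $k=\ell$ gives $2^\kappa\ge(z_1+\beta)/\beta$. Conversely, a longest $k$-move that does not end at $k$ satisfies $z_j-\beta<(z_i-\beta)/2$. After $\lceil\log(z_1+1)\rceil$ such moves we have $z_j\le\beta+1$, and by Lemma 2.2 only $O(\log\beta)$ moves remain. Therefore

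$$\kappa=\log\log(2r_1/r_\ell)+O(\log\log B).\tag{3.4}$$

Next we count the pairs $A\ge a_1\ge a_2$ with some quotient $c_j>B$. For such a pair, $u^j=(-p,q)$ is primitive, with $0\le p\le q$ and $1\le q\le A$. By (3.3), $0<|a\cdot u^j|\le A/(Bq)$. For each $q$ there are at most $q+1$ such vectors and at most $2A/(Bq)$ such values of $a\cdot u^j$. Each value is taken by at most $2A/q$ pairs.

The count is thus $O(A^2\log A/B)$, which is $o(A^2)$ for $B=\log^2A$. All but $o(A^2)$ pairs also have $r_1\ge A^{3/4}$ and $r_\ell\le A^{1/4}$. Now apply (3.4) and Theorem 3.7. ∎

The pairs constructed in (a) have rank $\ell+O(1)$, so one round per division is sometimes necessary. For consecutive Fibonacci numbers, (3.4) shows that $R(\mathcal Z)$ is only $(1+o(1))\log\ell$.

**Example 3.9.** Take $a_1=21$, $a_2=76$ and $D=1154$, as in Example 2.6 of Agra and Constantino (2016). One of the facets listed there is

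$$6s_1+s_2\ge6(2y_1+7y_2-109).$$

Its tight triangle is $(51,1),(44,3),(48,2)$, with $w=-7,-2,6$. Hence $O=(55,0)$, $u=(-7,2)$, $v=(-4,1)$, $\omega^+=6$ and $\omega^-=5$. This is case (ii) with $\eta=1-s_1$, and the facet is exactly $I(u)$.

## 4. The rank of the lifted Euclidean inequalities

We return to $n$ arcs. Let

$$\sum_{t\in N}(\pi_tx_t-\mu_ty_t)\le\pi_0\tag{4.1}$$

define a facet of $conv(\mathcal X)$ that is not valid for $P$. Validity gives $\mu_t\ge0$. Also $\pi_t\ge0$, since a negative $\pi_t$ could be replaced by zero.

Put $\lambda_k=\max_{t\in N_k}(\pi_ta_k-\mu_t)$, and call an arc attaining this maximum a *best arc* of $N_k$. We regard arc $t\in N_k$ as $y_t$ modules, each carrying a flow in $[0,a_k]$.

Agra and Constantino (2016) describe these facets explicitly. We only need to count their distinct coefficients, which we do directly with a reflection argument like that of Hayes and Larman (1983).

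**Lemma 4.1.** *The pairs $(\pi_t,\mu_t)$, $t\in N_k$, take at most $4\ell+5$ values.*

**Proof.** Let $\mathcal Y_k=\{Y\in\mathbb Z_+^2:D-a_k\le a\cdot Y\le D\}$. Let $G_k$ consist of $(0,0)$, $(a_k,\lambda_k)$ and the points $(D-a\cdot Y,\ \pi_0-\lambda\cdot Y)$ for $Y\in\mathcal Y_k$. For $t\in N_k$, the line $\xi\mapsto\pi_t\xi-\mu_t$ lies on or below $G_k$. For the last group of points, this follows by placing $Y$ full modules on best arcs and the remaining flow on one module of $t$.

Conversely, (4.1) stays valid if this line is replaced by any line on or below $G_k$. Indeed, for fixed $y$, some optimal flow has at most one partly filled module, and has total flow $D$ if there is one. Let $Y$ count the full modules of each size. Empty modules contribute at most $0$, and full modules at most $\lambda\cdot Y\le\pi_0$ in total. A partly filled module contributes at most $\pi_0-\lambda\cdot Y$.

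As (4.1) is a nontrivial facet, the line of $t$ must be extreme among these lines. It therefore contains an edge of the lower convex hull of $G_k$. It remains to show that $conv(\mathcal Y_k)$ has at most $4(\ell+1)$ vertices.

For a vertex $Y$, the distance from $a\cdot Y$ to the nearer end of $[D-a_k,D]$ lies in $[r_j,r_{j-1})$ for some $1\le j\le\ell+1$. The points $Y\pm u^j$ are not both in $\mathcal Y_k$, so $Y_i<|u^j_i|$ for some $i\in\{1,2\}$. By Lemma 2.1(c), two vertices with the same end, the same $j$ and the same $i$ coincide. ∎

The next lemma is a form of the mixing procedure of Günlük and Pochet (2001), carried out by bisection.

**Lemma 4.2.** *Let $S\subseteq N$. For $t\in S$, let $\xi_t$ be a linear function that is nonnegative on $P$ and vanishes on $P\cap\{y_t=0\}$. Let $\Gamma$ be a finite set of pairs $(\alpha,m)$ with $m\ge0$, at least one of which has $m=0$. Let $\Phi$ be affine, and suppose that*

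$$\alpha\sum_{t\in S}\xi_t-m\le\Phi$$

*has rank at most $h$ for every $(\alpha,m)\in\Gamma$. Then, for any choice of $(\alpha_t,m_t)\in\Gamma$, the inequality $\sum_{t\in S}(\alpha_t\xi_t-m_ty_t)\le\Phi$ has rank at most $h+\lceil\log|\Gamma|\rceil$.*

**Proof.** We show by induction on $e$ that the rank is at most $h+e$ when $m$ takes at most $2^e$ values. For $e=0$, use the largest $\alpha$. Otherwise we may choose a value $m^*$ with exactly $2^{e-1}$ values below it. Let $S^*=\{t\in S:m_t\ge m^*\}$, and split on $\sum_{t\in S^*}y_t$.

Apply the induction hypothesis to the pairs with $m<m^*$, assigning any of them to the arcs of $S^*$. The resulting inequality agrees with the target where $\sum_{S^*}y_t\le0$.

Apply it also to the pairs $(\alpha,(m-m^*)^+)$ and the function $\Phi+m^*$. This gives

$$\sum_{t\in S}\big(\alpha_t\xi_t-(m_t-m^*)^+y_t\big)\le\Phi+m^*,$$

which implies the target where $\sum_{S^*}y_t\ge1$. ∎

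**Proposition 4.3.** *For every $D$,*

$$\operatorname{rank}\mathcal Z\le\operatorname{rank}\mathcal X\le\operatorname{rank}\mathcal Z+3\lceil\log\min\{n,8\ell+11\}\rceil .$$

**Proof.** Closing all but one arc of each class defines a face, so (S1) gives the first inequality.

For the second, consider (4.1). Let $S_k=\{t\in N_k:\pi_ta_k\ge\lambda_k\}$ for $k=1,2$, and let $S_0$ contain the other arcs. With $s_t=a_ky_t-x_t$, the term of an arc $t\in S_k$ equals $\lambda_ky_t-\pi_ts_t-\nu_ty_t$, where $\nu_t\ge0$. The best arcs lie in $S_k$ and have $\nu_t=0$. Put

$$\Gamma_0=\{(0,0)\}\cup\{(\pi_t,\mu_t):t\in S_0\},\qquad \Gamma_k=\{(-\pi_t,\nu_t):t\in S_k\}.$$

By Lemma 4.1, each of these sets has at most $\min\{n,8\ell+11\}$ elements.

Let $X_k$ and $Y_k$ be the sums of $x_t$ and $y_t$ over $S_k$. We apply Lemma 4.2 three times, with $\xi_t=x_t$ on $S_0$ and $\xi_t=s_t$ on $S_1$ and $S_2$. It then suffices to show that

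$$\pi X_0-\mu+\sum_{k=1}^2\big(\lambda_kY_k-\pi_{t_k}(a_kY_k-X_k)-\nu_{t_k}\big)\le\pi_0\tag{4.2}$$

has rank at most $\operatorname{rank}\mathcal Z$ for all $(\pi,\mu)\in\Gamma_0$ and $t_k\in S_k$. Since $\pi\ge0$, we may replace $X_0$ by $D-X_1-X_2$. By (S1), it is now enough to prove that (4.2) is valid for $(Y_1,Y_2,X_1,X_2)\in\mathcal Z$.

Given such a point, we construct a point of $\mathcal X$ at which the left side of (4.1) is at least that of (4.2).

* For $k=1,2$ with $X_k>0$, route $X_k$ through $\lceil X_k/a_k\rceil-1$ full modules of a best arc and one module of $t_k$. Since $\lceil X_k/a_k\rceil\le Y_k$ and $\pi_{t_k}a_k\ge\lambda_k$, this contributes at least the $k$-th summand. If $X_k=0$, that summand is nonpositive and we open nothing.
* If $(\pi,\mu)$ belongs to an arc $t\in S_0\cap N_k$, route $X_0=D-X_1-X_2$ through $\lfloor X_0/a_k\rfloor$ full modules of a best arc of $N_k$ and one module of $t$. Since $\lambda_k\ge\pi a_k$, this contributes at least $\pi X_0-\mu$. Otherwise $(\pi,\mu)=(0,0)$ and we open nothing.

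The total flow is at most $D$, so (4.1) gives (4.2). ∎

The logarithmic term cannot be removed. The proof adapts the halving argument of Dey (2011).

**Proposition 4.4.** $R(\mathcal X)\ge\log\min\{n,\ell\}-4$.

**Proof.** Assume $a_1\ge a_2$ and $\min\{n,\ell\}\ge10$. Let

$$O=(a_2/r_\ell-1,\,-1),\qquad D=a\cdot O>a_1.$$

The integer solutions of $a\cdot Y=D$ are the points $O+iu^{\ell+1}$, where $u^{\ell+1}=(-a_2,a_1)/r_\ell$. None of them is nonnegative. On the other hand, $O+u^j\ge0$ for $1\le j\le\ell$.

Choose one arc of each class, and let $Y=(Y_1,Y_2)$ be their integer variables. Label $\min\{n-2,\lfloor\ell/2\rfloor-1\}$ further arcs by distinct odd integers $j\in[3,\ell-1]$. For a set $T$ of labels, let $Q_T$ be the subset of $P$ on which the two chosen arcs are full, all other arcs outside $T$ are closed, and

$$a\cdot Y+\sum_{j\in T}x_j=D,\qquad\sum_{j\in T}y_j=1.$$

Without the last equation these conditions define a face of $P$, and all feasible points of that face satisfy $\sum_Ty_j\ge1$. Hence $Q_T\cap conv(\mathcal X)=conv(Q_T\cap\mathcal X)$.

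At a feasible point of $Q_T$ with $y_j=1$ we have

$$r_j(Y_2+1)+q_jx_j=a_1\,g_{u^j}(Y-O).$$

The left side is positive, so it is at least $a_1$. Therefore

$$Y_2+1\ge\sum_{j\in T}\frac{a_1y_j-q_jx_j}{r_j}\tag{4.3}$$

holds on $Q_T\cap conv(\mathcal X)$. Equality holds at the two feasible points with $y_j=1$, $Y=O+u^{j\pm1}$ and $x_j=r_{j\pm1}$. Let $e_j$ be the segment joining them.

The segments $e_j$, $j\in T$, span a simplex $\Sigma_T$ of dimension $2|T|-1$, while $\dim Q_T\le2|T|$. Let $|T|\ge2$. At a relative interior point of $\Sigma_T$, shift a little flow from a larger label to a smaller one. The new point stays in $Q_T$ and violates (4.3), because $q_j/r_j$ increases with $j$. The dimensions also give the following fact.

$(*)$ Suppose a convex set $H$ with $\Sigma_T\subseteq H\subseteq Q_T$ contains a point violating (4.3). Then, for each relative interior point of $\Sigma_T$, it contains all violating points of $Q_T$ sufficiently near that point.

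We claim that $Q_T^{(h)}$ contains a violating point whenever $|T|\ge5\cdot2^h-3$. The case $h=0$ was just shown. Let $|T|\ge5\cdot2^{h+1}-3$, and consider a split whose coefficients on $Y$ are $\theta$.

The split form is an integer at both ends of $e_j$ and changes by $c_j\,\theta\cdot u^j$ along it. Unless this change is $\pm1$, some relative interior point of $e_j$ satisfies one side of the disjunction. The points $u^j$ with $j$ odd are in strictly convex position, since their differences $c_{j+1}u^{j+1}$ turn monotonically within $\mathcal C$. So $\theta\cdot u^j=\pm1$ for at most four labels.

It follows that there is $T'\subseteq T$, with $|T'|\ge5\cdot2^h-3$, whose segments have relative interior points on the same side. The average $z$ of these points lies on that side and in the relative interior of $\Sigma_{T'}$. By induction and $(*)$, a small shift of flow at $z$ gives a violating point of $Q_{T'}^{(h)}\subseteq Q_T^{(h)}$. Its integer variables are those of $z$, so it lies in the split hull.

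Thus every split hull of $Q_T^{(h)}$ contains a violating point. By $(*)$ and (S2), so does $Q_T^{(h+1)}$, which proves the claim. Consequently the rank of $\mathcal X$ exceeds $h$ whenever $\min\{n,\ell\}\ge10\cdot2^h$. ∎

**Theorem 4.5.** *For every pair of capacities and all nonempty $N_1,N_2$,*

$$\max\{R(\mathcal Z),\ \log\min\{n,\ell\}-4\}\ \le\ R(\mathcal X)\ \le\ R(\mathcal Z)+3\lceil\log\min\{n,8\ell+11\}\rceil .$$

*Hence $1+R(\mathcal X)=\Theta(1+\kappa+\log\min\{n,\ell\})$, and $R(\mathcal X)=O(\log\log(4r_1))$.*

**Proof.** Combine Propositions 4.3 and 4.4 with Theorem 3.7. For the last bound, use Proposition 3.5 and $\ell=O(\log(2r_1))$. ∎

**Example 4.6.** Choose capacities with quotients $c_j=2^{2^j}$ for $1\le j\le\ell$. For $k\ge3$,

$$r_1/r_{k-2}\le\prod_{j\le k-2}(c_j+1)<c_k\le r_{k-1}/r_k .$$

So $1\to k-1$ is a $k$-move, and $\kappa\le2$. The rank for two arcs is bounded by an absolute constant, while for $n\ge\ell$ arcs $R(\mathcal X)$ has order $\log\ell$. Thus lifting alone can make the rank unbounded. For the pairs constructed in Theorem 3.8(a), in contrast, $R(\mathcal X)=\ell+O(\log\ell)$ for every $n$.

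## 5. Conclusions

The split rank of the integer single node flow set with two capacities has two sources. One is the accelerated Euclidean algorithm, which is already present with two arcs. The other is the mixing of arcs with different coefficients. Either can dominate, and together they determine the largest rank over $D$ up to a constant factor.

Our upper bounds hold for every right-hand side, whereas the lower bounds use particular ones. We have not determined the rank for each individual $D$, nor the leading constant for many arcs when $\kappa$ and $\log\min\{n,\ell\}$ are comparable.
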